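# A Short Stability Proof for Adaptive Constraint-Lifting Control, with a Corrected Tracking Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the stability theorem of Portella Delgado and Goel for adaptive constraint-lifting control of second-order strict-feedback systems whose input gain has known sign. The analysis is reduced to two identities, each verified in one line, and Barbalat's lemma. For arbitrary initial estimates, these give invariance of the safe set, boundedness of the estimates, and convergence of the second state and the input to zero. The remaining claim of the theorem, convergence to the set point, is false without a further hypothesis: it fails for a damped DC motor under the controller settings of the original paper. We prove it, for the unmodified controller, under one inequality on the initial estimates. The inequality involves no unknown quantity and can be met for every safe initial state, admissible set point, and choice of gains. For the DC motor with unknown damping, zero initial drift estimate, and nonnegative initial inverse-gain estimate, it cannot be weakened.

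**Keywords:** Adaptive control, state constraints, first integrals, Barbalat's lemma.

## I. Introduction

A controller respects a state constraint when it makes the admissible region forward invariant [2]. Reference governors achieve this by altering the command [3], and control barrier functions by restricting the input [4]. Barrier Lyapunov functions [5] instead build the constraint into an explicit feedback law.

Constraint lifting also produces an explicit law, by mapping the safe set onto the whole space. Portella Delgado and Goel [1] combine it with adaptation to an unknown drift coefficient and an unknown input gain. Their Theorem 1 asserts safety, boundedness, and convergence to the set point, with no condition on the initial estimates. The argument uses a Lyapunov function, eight auxiliary propositions, and the invariance principle. It is the closest earlier work, and we know of no other proof or correction.

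The delicate point is that the input is proportional to an estimate of the inverse input gain. If this estimate tends to zero, the plant can come to rest away from the set point. The influence of equilibrium manifolds on the limits of adaptive systems was studied by Krstić [6]. An estimate can be kept from changing sign by projection [7] or by an exponential parametrization, as in [8, Sec. II], but both devices change the controller.

This paper keeps the controller of [1] and makes three contributions. First, it gives a short proof of all conclusions of [1, Theorem 1] except set-point convergence, for arbitrary initial estimates. Second, it obtains set-point convergence in one more line, under the initialization rule (10). Third, it shows that some such rule is unavoidable, since **the theorem as printed is false**, and that (10) is sharp for a family of DC motors with zero initial drift estimate and nonnegative initial inverse-gain estimate. The rule restricts only the controller's initialization. It excludes no plant, initial state, or set point.

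The main idea is to write the Lyapunov function of [1] as a conserved quantity minus a nondecreasing quantity that contains no unknown parameter. The controller and the sigmoid integral are due to [1]. Integrating the product of an adaptive gain and its derivative, as the conserved quantity does, is familiar from the work of Nussbaum [9] and Willems and Byrnes [10]. The use of Barbalat's lemma is standard [7], [11].

Section II states the problem. Section III recalls the controller and proves the theorem. Section IV contains the counterexample and the sharpness result, and Section V concludes.

## II. Problem Formulation

The plant is

$$
\dot x_1=g_1(x_1)x_2,\qquad 
\dot x_2=f_2(x_1,x_2)\Theta_1+g_2(x_1,x_2)\,u\,\Theta_2, \tag{1}
$$

with scalar states $x_1,x_2$, scalar input $u$, and unknown real constants $\Theta_1,\Theta_2$. The state $x=(x_1,x_2)$ must remain in

$$
\mathcal S=(-\overline x_1,\overline x_1)\times(-\overline x_2,\overline x_2),
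$$

and $x_1$ must approach a set point $x_{1\mathrm d}$ with $|x_{1\mathrm d}|<\overline x_1$.

**Assumption 1.** On $\mathcal S$, the functions $g_1,f_2,g_2$ are continuous, $g_1$ and $g_2$ have no zeros, and $f_2(x_1,0)=0$.

**Assumption 2.** The gain $\Theta_2$ is nonzero, and $\sigma=\operatorname{sign}\Theta_2$ is known.

*Remark 1.* Continuity and Assumption 2 are implicit in [1], whose design uses $\Theta_2^{-1}$ and $\sigma$. The further requirement in [1] that $f_2$ vanish only at $x_2=0$ is not needed. Continuity gives local existence of closed-loop solutions. The results below hold for every maximal solution, so uniqueness is not needed either.

Our example is the DC motor model of [1] with damping $a>0$ and unit input gain,

$$
\dot x_1=x_2,\qquad \dot x_2=-ax_2+u. \tag{2}
$$

Here $g_1=g_2=1$, $f_2=x_2$, $\Theta_1=-a$, and $\Theta_2=1$. This plant satisfies all the assumptions of [1].

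## III. Constraint Lifting Framework

Let $\phi:(-1,1)\to\mathbb R$ be a continuously differentiable bijection with $\phi(0)=0$ and $\phi'>0$. Its inverse $\psi$ is the sigmoid. For $i=1,2$, put

$$
\chi_i=x_i/\overline x_i,\qquad \zeta_i=\phi(\chi_i),\qquad z_i=\overline x_i\zeta_i .
$$

The map $x\mapsto z$ is a diffeomorphism from $\mathcal S$ onto $\mathbb R^2$. By the chain rule,

$$
\dot z_1=\Phi\chi_2,\qquad \dot z_2=\mathcal F_2\Theta_1+\mathcal G_2u\Theta_2, \tag{3}
$$

where

$$
\Phi=\overline x_2\,\phi'(\chi_1)g_1,\qquad 
\mathcal F_2=\phi'(\chi_2)f_2,\qquad 
\mathcal G_2=\phi'(\chi_2)g_2 .
$$

These three functions are continuous. By Assumption 1, $\Phi$ and $\mathcal G_2$ have no zeros, and $\mathcal F_2=0$ when $\zeta_2=0$.

We also use the sigmoid integral

$$
\mathcal V(\zeta)=\int_0^\zeta\psi(s)\,\mathrm ds .
$$

It satisfies $\mathcal V'(\zeta_2)=\chi_2$. Since $\psi$ is strictly increasing and $\psi(0)=0$, it is nonnegative and tends to infinity as $|\zeta|\to\infty$.

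### A. Controller

Fix gains $k_1,\gamma,\alpha>0$, and let $k_2=k_1^{-1}$. Put $z_{1\mathrm d}=\overline x_1\phi(x_{1\mathrm d}/\overline x_1)$, $e_1=z_1-z_{1\mathrm d}$, and $e_2=\Phi\chi_2+k_1e_1$. With the abbreviation

$$
w=\mathcal F_2\hat\Theta_1+k_2\Phi e_2
=\mathcal F_2\hat\Theta_1+\Phi e_1+k_2\Phi^2\chi_2, \tag{4}
$$

the control and adaptation laws of [1, Sec. III-A] are

$$
u=-\overline x_2\,\mathcal G_2^{-1}\hat p_2w,\qquad
\dot{\hat p}_2=\gamma\sigma\chi_2w,\qquad
\dot{\hat\Theta}_1=\alpha\chi_2\mathcal F_2 . \tag{5}
$$

Writing $\vartheta=\Theta_1/\overline x_2$ and substituting $u$ into (3) gives

$$
\dot e_1=\Phi\chi_2,\qquad 
\dot\zeta_2=\vartheta\mathcal F_2-\Theta_2\hat p_2w. \tag{6}
$$

The closed loop is thus an autonomous system in $\xi=(e_1,\zeta_2,\hat p_2,\hat\Theta_1)$, with a vector field that is continuous on all of $\mathbb R^4$.

### B. Stability Analysis

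We use Barbalat's lemma, whose short proof is recalled in the Appendix: *if $y:[0,\infty)\to\mathbb R$ has a finite limit and $\dot y$ is uniformly continuous, then $\dot y\to0$.*

**Proposition III.1 (Two identities).** Define

$$
N=\frac{\sigma\hat p_2}{\gamma}-\frac{e_1^2}{2}-\frac{\hat\Theta_1^2}{2\alpha},
\qquad
I=\mathcal V(\zeta_2)+\frac{|\Theta_2|\hat p_2^2}{2\gamma}-\frac{\vartheta\hat\Theta_1}{\alpha}. \tag{7}
$$

Along closed-loop solutions,

$$
\dot N=k_2\Phi^2\chi_2^2,\qquad \dot I=0. \tag{8}
$$

*Proof.* By (4)–(6),

$$
\begin{aligned}
\dot N&=\chi_2\big(w-\Phi e_1-\mathcal F_2\hat\Theta_1\big)=k_2\Phi^2\chi_2^2,\\
\dot I&=\chi_2\big(\vartheta\mathcal F_2-\Theta_2\hat p_2w\big)+\Theta_2\hat p_2\chi_2w-\vartheta\chi_2\mathcal F_2=0. \qquad\blacksquare
\end{aligned}
$$

**Theorem 1.** Apply (5), with $k_2=k_1^{-1}$, to the plant (1) under Assumptions 1 and 2. Let $x(0)\in\mathcal S$ and $|x_{1\mathrm d}|<\overline x_1$.

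(i) For arbitrary initial estimates, the solution exists for all $t\ge0$, the state $x(t)$ stays in a compact subset of $\mathcal S$, the estimates $\hat p_2,\hat\Theta_1$ are bounded, and

$$
z_2(t)\to0,\qquad u(t)\to0,\qquad \hat p_2(t)e_1(t)\to0. \tag{9}
$$

(ii) If the initial estimates satisfy

$$
\sigma\hat p_2(0)\ \ge\ \frac\gamma2\left(e_1(0)^2+\frac{\hat\Theta_1(0)^2}{\alpha}\right), \tag{10}
$$

then also $z_1(t)\to z_{1\mathrm d}$ and $x_1(t)\to x_{1\mathrm d}$.

*Proof.* (i) By (8), the function

$$
I-N=\frac{e_1^2}{2}+\mathcal V(\zeta_2)+\frac{|\Theta_2|\hat p_2^2-2\sigma\hat p_2}{2\gamma}+\frac{\hat\Theta_1^2-2\vartheta\hat\Theta_1}{2\alpha}
$$

is nonincreasing. It is radially unbounded in $\xi$, so $\xi(t)$ stays in a compact set. Hence the solution is global, the estimates are bounded, and $x(t)$ stays in a compact subset of $\mathcal S$. Moreover $\dot\xi$ is bounded, so every continuous function of $\xi$ is bounded and uniformly continuous in $t$. This applies to $\dot N$, $\dot\zeta_2$, $\Phi^{-1}$, and $\mathcal G_2^{-1}$.

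Since $N$ is monotone and bounded, Barbalat's lemma gives $\dot N\to0$. Thus $\chi_2\to0$, and with it $\zeta_2$, $z_2$, and $\mathcal F_2$ tend to zero. Applied to $\zeta_2$, the lemma now gives $\dot\zeta_2\to0$, so $\hat p_2w\to0$ by (6). Then $u\to0$ by (5), and $\hat p_2e_1\to0$ by (4).

(ii) Condition (10) says that $N(0)\ge0$. Hence $N(t)\ge0$, and so $\frac\gamma2e_1^2\le|\hat p_2|$, for all $t\geq 0$. Therefore

$$
\tfrac\gamma2|e_1|^3\le|\hat p_2e_1|\to0 .
$$

Thus $z_1\to z_{1\mathrm d}$, and $x_1=\overline x_1\psi(z_1/\overline x_1)\to x_{1\mathrm d}$. $\blacksquare$

*Remark 2.* Every quantity in (10) is available to the designer at $t=0$. For any gains, one may take $\hat\Theta_1(0)=0$ and $\hat p_2(0)=\sigma\gamma e_1(0)^2/2$. Alternatively, any initial estimates with $\sigma\hat p_2(0)>0$ satisfy (10) once $\gamma$ is small enough. Either choice yields every conclusion of [1, Theorem 1].

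*Remark 3.* The proof in [1] passes from convergence to the set $\{z_2=0,\ u=0\}$ to the conclusion $z_1\to z_{1\mathrm d}$. When $z_2=0$, however, $u=-\overline x_2\mathcal G_2^{-1}\Phi\hat p_2e_1$. That set therefore contains the equilibria with $z_2=\hat p_2=0$ and arbitrary $e_1$. The inequality $N\ge0$ excludes those with $e_1\ne0$.

*Remark 4.* Up to a constant, $I-N$ is the Lyapunov function of [1] with $\Theta_1$ replaced by $\Theta_1/\overline x_2$. Without this replacement, its derivative has the extra term $(\overline x_2^{-1}-1)\Theta_1\chi_2\mathcal F_2$.

## IV. DC Motor Example

This section shows that (10) cannot simply be dropped. Nothing in it is needed for Theorem 1. It is observed in [1, Sec. IV] that $\hat p_2(0)$ should be nonzero, but that precaution is not enough. The simulation there uses

$$
\begin{gathered}
\psi=\tanh,\qquad \mathcal S=(-2,2)\times(-1,1),\qquad k_1=\gamma=\alpha=1,\\
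x(0)=(0,\,0.9),\qquad \hat p_2(0)=1,\qquad \hat\Theta_1(0)=0,\qquad x_{1\mathrm d}=-1.9 .
\end{gathered} \tag{11}
$$

**Proposition IV.1 (Counterexample).** Apply (5) to the motor (2) with the settings (11) and any $a\ge4$. Then $|x_1(t)|<1$ for all $t\ge0$. In particular, $x_1$ never comes within $0.9$ of the set point.

*Proof.* In this case

$$
e_1=\ln\frac{39(2+x_1)}{2-x_1},\qquad 
\Phi=\frac1{1-x_1^2/4},\qquad 
\dot{\hat\Theta}_1=\frac{x_2^2}{1-x_2^2}\ge x_2^2 .
$$

Conservation of $I$ reads

$$
-\tfrac12\ln(1-x_2^2)+\tfrac12\hat p_2^2+a\hat\Theta_1=\tfrac12(1-\ln0.19)<\tfrac43 .
$$

All three terms on the left are nonnegative, so $|\hat p_2|<1.64$ and $0\le\hat\Theta_1<\frac13$. Also,

$$
N(0)=1-\tfrac12(\ln39)^2\in(-5.72,\,-5.71).
$$

Suppose that $T$ is the first time at which $|x_1|=1$. On $[0,T]$ we have $\Phi\le\frac43$, so $0\le\dot N\le\frac{16}9\dot{\hat\Theta}_1$. Hence $N$ increases by at most $\frac{16}{27}<0.6$, and $N(T)\in(-5.72,-5.11)$. By (7),

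$$
\tfrac12e_1(T)^2=\hat p_2(T)-N(T)-\tfrac12\hat\Theta_1(T)^2\in(3.4,\,7.4).
$$

But $\frac12e_1^2$ equals $\frac12(\ln13)^2<3.3$ at $x_1=-1$, and $\frac12(\ln117)^2>11$ at $x_1=1$. This is a contradiction. $\blacksquare$

The motor constants behind the plots in [1] are not reported, so Proposition IV.1 need not conflict with those plots. The specialized $\hat p_2$ update displayed in [1, Sec. IV] has the opposite sign to (5). We use the law of [1, Sec. III-A], which is the one analyzed in the theorem there.

For the state and set point in (11), condition (10) is $\hat p_2(0)\ge\frac\gamma2(\ln39)^2\approx6.711\gamma$. Changing $\hat p_2(0)$ to $7$, or $\gamma$ to $1/7$, therefore restores convergence for every $a$. The next result shows that this threshold is exact when the damping is unknown.

**Proposition IV.2 (Sharpness).** Apply (5) to the motor (2). Fix $\phi$, $\mathcal S$, the gains, $x(0)\in\mathcal S$, the set point, and initial estimates with

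$$
\hat\Theta_1(0)=0,\qquad 0\le\hat p_2(0)<\tfrac\gamma2e_1(0)^2 .
$$

Then, for all sufficiently large $a$, $x_1(t)$ does not converge to $x_{1\mathrm d}$.

*Proof.* Let $a\ge1$. All implied constants below are independent of $a$ and $t$. Put $W=\mathcal V(\zeta_2)+\hat p_2^2/(2\gamma)$. By (5) and (8),

$$
\dot{\hat\Theta}_1=\alpha\overline x_2\,\phi'(\chi_2)\chi_2^2\ge0,\qquad 
W+\frac{a\hat\Theta_1}{\alpha\overline x_2}=W(0).
$$

Thus $W$ is nonincreasing and $0\le\hat\Theta_1=O(1/a)$. Since also $\frac12e_1^2\le\hat p_2/\gamma-N(0)$, the solution stays in a compact set $K\subset\mathbb R^4$ independent of $a$. The functions $\Phi$, $w$, and $1/\phi'(\chi_2)$ do not involve $a$ and are bounded on $K$. Integrating $\dot{\hat\Theta}_1$ and then $\dot N$ gives

$$
\int_0^\infty\chi_2^2\,\mathrm dt=O(1/a),\qquad N(t)=N(0)+O(1/a). \tag{12}
$$

Put $\delta=-\gamma N(0)/2>0$. By (7) and (12),

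$$
\hat p_2=-2\delta+\tfrac\gamma2e_1^2+O(1/a).
$$

Suppose that $a$ is large and $e_1\to0$. Then $\hat p_2(t)\le-\delta$ for all large $t$. Because $W$ is nonincreasing, it follows that $W\ge\delta^2/(2\gamma)$ at all times.

Since $\hat p_2(0)\ge0$, there is a time interval $J$ on which $\hat p_2$ passes from $0$ to $-\delta/2$ while staying between these values. On $J$ we have $\mathcal V(\zeta_2)\ge3\delta^2/(8\gamma)$, so $|\chi_2|\ge c$ for some $c>0$ independent of $a$. By (5) and (12),

$$
\frac\delta2\le\gamma\int_J|\chi_2w|\,\mathrm dt
\le\frac\gamma c\,\max_K|w|\int_0^\infty\chi_2^2\,\mathrm dt=O(1/a).
$$

This is impossible for large $a$. $\blacksquare$

## V. Conclusions

The adaptive constraint-lifting loop of [1] has a conserved quantity and a nondecreasing quantity. Together with Barbalat's lemma, they give safety, boundedness, and decay of the second state and the input for all initial estimates. Convergence to the set point can fail, but it holds whenever the nondecreasing quantity starts nonnegative. The designer can always arrange this without knowing $\Theta_1$ or $|\Theta_2|$.

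## Appendix: Barbalat's Lemma

For $h>0$, the mean value theorem gives

$$
|\dot y(t)|\le\frac{|y(t+h)-y(t)|}{h}+\sup_{t\le s\le t+h}|\dot y(s)-\dot y(t)| .
$$

By uniform continuity, the last term can be made arbitrarily small, for all $t$ at once, by choosing $h$ small. For that fixed $h$, the first term tends to zero because $y$ converges. Hence $\dot y(t)\to0$.
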